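# Feature Maps of Near-Optimal Dimension for Dot Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature map replaces a non-linear kernel by the inner product of $\mathbb{R}^D$, and its usefulness depends on how small $D$ can be. Kar and Karnick showed that a number of random Maclaurin features slightly more than linear in the input dimension $d$ approximates a dot product kernel $f(\langle\mathbf x,\mathbf y\rangle)$ uniformly over the $\ell_1$ ball of radius $R$. We show that $O(f(R^2)^2\epsilon^{-2}\log(d/\delta))$ features suffice for error $\epsilon$ and confidence $1-\delta$. The implied constant is absolute, and the logarithmic dependence on $d$ is optimal. We then show that no such saving is possible on the Euclidean ball. There the best dimension over all feature maps is $\Theta(d/\epsilon^2)$, for every polynomial kernel of degree at least two and all small $\epsilon\ge d^{-1/2}$.

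## 1 Introduction

A kernel machine makes a prediction by comparing the test point with stored training points, so predictions become slower as the training set grows. Explicit feature maps remove this dependence. If $\mathbf Z:\mathbb{R}^d\to\mathbb{R}^D$ satisfies $\langle\mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle\approx K(\mathbf x,\mathbf y)$, one can train a linear model on the features and store a single vector in $\mathbb{R}^D$.

Test points are not known in advance, so one would like the approximation to hold at all pairs of points in the domain. The usual proofs take a union bound over a net, and this makes $D$ at least proportional to $d$. For dot product kernels we determine when this price must be paid. The answer depends on the shape of the domain.

## 2 Related Work

Rahimi and Recht (2007) introduced random features for translation invariant kernels. Kar and Karnick (2012) treated kernels of the form $K(\mathbf x,\mathbf y)=f(\langle\mathbf x,\mathbf y\rangle)$. Their main result (Theorem 12) gives uniform error $\epsilon$ on the $\ell_1$ ball of radius $R$, with probability $1-\delta$, using

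$$D=O\left(\frac{d\,C_\Omega^2}{\epsilon^2}\log\frac{RL}{\epsilon\delta}\right),\qquad C_\Omega=2f(2R^2),\quad L=Rf'(R^2)+4R\sqrt d\,f'(2R^2). \tag{1}$$

Here their parameter $p$ is set to 2, the value that normalizes their distribution on degrees. The survey of Liu et al. (2020) records the same rate for these features. For Fourier features, Sriperumbudur and Szabó (2015) removed the factor $\log(1/\epsilon)$ while keeping the factor $d$.

Later work on dot product kernels improved the running time, the variance and the dependence on the degree (Pham and Pagh, 2013; Hamid et al., 2014; Ahle et al., 2020; Wacker et al., 2022, 2023). These guarantees mostly concern a fixed pair, a finite data set or a subspace. Budzinskiy (2024) bounds the entrywise approximate rank of such kernel matrices, in terms that grow with the number of points.

Less is known about lower bounds for arbitrary maps. The bound of Larsen and Nelson (2017) concerns a worst-case point set and does not apply to a prescribed kernel. The bounds of Iwen et al. (2021) for manifolds do not grow as $\epsilon\to0$. The rank bound of Alon (2009), applied to nearly orthogonal unit vectors, gives $\Omega(d\epsilon^{-2+2/k}/\log(1/\epsilon))$ for $\langle\mathbf x,\mathbf y\rangle^k$ on the Euclidean ball when $d$ is large. For the quadratic kernel this leaves a gap of more than $1/\epsilon$ to the upper bound $O(d/\epsilon^2)$ given by random projection.

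### 2.1 Our Contribution

Our first result (Theorem 8) replaces (1), on the same domain, by

$$D=O\left(\frac{f(R^2)^2}{\epsilon^2}\log\frac{2d}{\delta}\right)$$

with an absolute constant. The factor $d$ becomes $\log d$, the term $\log(RL/\epsilon)$ disappears, and $f$ is evaluated at $R^2$ in place of $2R^2$. The only change to the Kar–Karnick algorithm is the distribution of the degree. Their unchanged algorithm obeys the same bound with $C_\Omega$ in place of $f(R^2)$. Once the constant term of $f$ is represented exactly, the bound is optimal for every kernel up to one logarithm of the relative accuracy (Corollary 9).

Our second result (Theorem 17) concerns the Euclidean ball. For every polynomial kernel of degree at least two, any feature map needs $\Omega(\min\{d/\epsilon^2,d^2\})$ coordinates. The map may be deterministic, non-linear or discontinuous. This determines the optimal dimension up to a constant for small $\epsilon\ge d^{-1/2}$, and for all small $\epsilon$ when the kernel is quadratic. For non-polynomial kernels we lose a power of $\log(1/\epsilon)$.

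We write $\mathcal B_p(\mathbf 0,R)$ for the closed $\ell_p$ ball in $\mathbb{R}^d$ and $[d]=\{1,\dots,d\}$. An unsubscripted $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The $\sigma_i$ are independent uniform signs, independent of everything else. We have not optimized numerical constants.

## 3 Dot Product Kernels and Their Embedding Dimension

Throughout, $K(\mathbf x,\mathbf y)=f(\langle\mathbf x,\mathbf y\rangle)$, where

$$f(t)=\sum_{n\ge0}a_nt^n,\qquad a_n\ge0,\qquad 0<f(R^2)<\infty.$$

This is the class studied by Kar and Karnick, following Schoenberg (1942). Let $D^*(\Omega,\epsilon)$ be the least $D$ for which some map $\mathbf Z:\Omega\to\mathbb{R}^D$ satisfies $|\langle\mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle-K(\mathbf x,\mathbf y)|\le\epsilon$ for all $\mathbf x,\mathbf y\in\Omega$. We will use the following known results.

**Fact 1** (see Ledoux and Talagrand, 1991).

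1. *(Lévy) The partial sums $S_t$ of independent symmetric variables satisfy $\mathbb P[\max_{t\le D}|S_t|>u]\le2\,\mathbb P[|S_D|>u]$.*
2. *(Symmetrization) For i.i.d. $\xi_i$ and a separable class of bounded functions $g$, we have $\mathbb E\sup_g|\sum_i(g(\xi_i)-\mathbb Eg(\xi_i))|\le2\,\mathbb E\sup_g|\sum_i\sigma_ig(\xi_i)|$.*
3. *(Contraction) If $T\subseteq[-1,1]^D$ and the $\varphi_i$ are $\Lambda$-Lipschitz on $[-1,1]$ with $\varphi_i(0)=0$, then $\mathbb E\sup_{\mathbf t\in T}|\sum_i\sigma_i\varphi_i(t_i)|\le2\Lambda\,\mathbb E\sup_{\mathbf t\in T}|\sum_i\sigma_it_i|$.*

**Fact 2** (Alon, 2009). *Let $d^{-1/2}\le\eta<1/2$. A real $d\times d$ matrix with unit diagonal and off-diagonal entries of absolute value at most $\eta$ has rank at least $c\log d/(\eta^2\log(1/\eta))$, where $c>0$ is absolute.*

**Fact 3** (see Liaw et al., 2017). *Let $T\subset\mathbb{R}^n$ be bounded, and let $\gamma(T)=\mathbb E\sup_{\mathbf t\in T}|\langle\mathbf g,\mathbf t\rangle|$ for a standard Gaussian vector $\mathbf g$. If $G$ is a $D\times n$ matrix with independent $N(0,1/D)$ entries, then $\mathbb E\sup_{\mathbf t\in T}\big|\|G\mathbf t\|-\|\mathbf t\|\big|\le C\gamma(T)/\sqrt D$, where $C$ is absolute.*

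## 4 Random Feature Maps

We analyze the construction of Kar and Karnick with an arbitrary distribution on degrees.

> **Algorithm 1** Random Maclaurin features with degree distribution $q$
>
> **Require:** A distribution $(q_n)_{n\ge0}$ with $q_n>0$ whenever $a_n>0$.
>
> **for** $i=1$ **to** $D$, independently: draw $N_i\sim q$, draw independent uniform vectors $\boldsymbol\omega_{i1},\dots,\boldsymbol\omega_{iN_i}\in\{-1,1\}^d$, and set $Z_i(\mathbf x)=\sqrt{a_{N_i}/q_{N_i}}\,\prod_{j\le N_i}\boldsymbol\omega_{ij}^\top\mathbf x$.
>
> **Output** $\mathbf Z=D^{-1/2}(Z_1,\dots,Z_D)$.

Since $\mathbb E[\boldsymbol\omega^\top\mathbf x\cdot\boldsymbol\omega^\top\mathbf y]=\langle\mathbf x,\mathbf y\rangle$, we have $\mathbb E[Z_i(\mathbf x)Z_i(\mathbf y)]=K(\mathbf x,\mathbf y)$. On $\mathcal B_1(\mathbf 0,R)$ we also have

$$|Z_i(\mathbf x)Z_i(\mathbf y)|\le C_q:=\sup_{n:\,q_n>0}a_nR^{2n}/q_n .$$

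For a single degree $n$, it is easy to obtain a logarithmic bound. If $\|\mathbf x\|_1\le1$, then $\mathbf x^{\otimes n}$ is a convex combination of signed basis tensors, and a union bound over pairs of these costs $O(n\log d)$. The difficulty is to remove the factor $n$ and to treat all degrees together. We do this by using the symmetry of $\mathbf x^{\otimes n}$.

Fix degrees $n_1\le\dots\le n_D$, and put $F_i(\mathbf x)=\prod_{j\le n_i}\boldsymbol\omega_{ij}^\top\mathbf x$ and $\ell=\log(2d)$. The *type* of a word in $[d]^n$ is the vector $\alpha$ that counts its letters. Its *defect* is $\operatorname{def}(\alpha)=n-\max_c\alpha_c$. For a type $\alpha$ of length $n_i$, let

$$B_{i,\alpha}=\binom{n_i}{\alpha}^{-1}\sum_{I\text{ of type }\alpha}\ \prod_{j\le n_i}\omega_{ij}(I_j),$$

where $\omega_{ij}(c)$ is coordinate $c$ of $\boldsymbol\omega_{ij}$. Then

$$F_i(\mathbf x)=\sum_\alpha\binom{n_i}{\alpha}\mathbf x^\alpha B_{i,\alpha}. \tag{2}$$

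There are few types of small defect, whatever the degree. Types of large defect have small variance, as we now show.

**Lemma 4.** *We have $|B_{i,\alpha}|\le1$ and $\mathbb EB_{i,\alpha}^2\le2^{-\operatorname{def}(\alpha)}$.*

*Proof.* The products attached to distinct words are orthonormal and take values $\pm1$. Hence $|B_{i,\alpha}|\le 1$ and $\mathbb EB_{i,\alpha}^2=\binom{n_i}{\alpha}^{-1}$. Order the letters so that $\alpha_1$ is largest. Then

$$\binom{n_i}{\alpha}=\prod_{c\ge2}\binom{\alpha_1+\dots+\alpha_c}{\alpha_c}\ge\prod_{c\ge2}\binom{2\alpha_c}{\alpha_c}\ge2^{n_i-\alpha_1}.\qquad\square$$

### 4.1 Uniform Approximation

For an infinite word $I=(I_1,I_2,\dots)$, let $\alpha(n)$ be the type of its first $n$ letters, and let $k(n)=\operatorname{def}(\alpha(n))$. We have $k(0)=0$ and $k(n+1)-k(n)\in\{0,1\}$. The next two lemmas give bounds that hold for all words at once.

**Lemma 5.** *Suppose $k\ge0$ and $2^k\le D/\ell$. There is a random variable $M_k$ with $\mathbb EM_k\le(k+4)2^{-k/2}\sqrt{D\ell}$ such that, for every infinite word, every $\mathbf s\in\{-1,1\}^d$ and every $t\le D$,*

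$$\Big|\sum_{i\le t:\ k(n_i)=k}\sigma_i\,\mathbf s^{\alpha(n_i)}B_{i,\alpha(n_i)}\Big|\le2M_k .$$

*Proof.* Take a letter $c$, a type $\beta$ of length $k$ and a sign $s$. There are at most $2d^{k+1}$ such triples. If $n_i\ge k$ and $\alpha=(n_i-k)\mathbf e_c+\beta$ has defect $k$, put $X_i=\sigma_is^{n_i}B_{i,\alpha}$. Otherwise put $X_i=0$. Let $M_k$ be the maximum of $|\sum_{i\le t}X_i|$ over all triples and all $t$.

For a given word, the set $J=\{n:k(n)=k\}$ is an interval. If $n,n+1\in J$, then $I_{n+1}$ is a most frequent letter at time $n$ and the unique most frequent letter at time $n+1$. So the same letter is appended at every step within $J$. It follows that $\alpha(n)=(n-k)\mathbf e_c+\beta$ on $J$ for one choice of $c$ and $\beta$, and that $\mathbf s^{\alpha(n)}$ equals $s_c^n$ times a fixed sign. The sum in the statement is therefore, up to sign, a sum of consecutive $X_i$. It is at most $2M_k$ in absolute value.

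For a fixed triple, the $X_i$ are independent, symmetric and bounded by 1, with variance at most $2^{-k}$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we get $\mathbb Ee^{\lambda X_i}\le\exp(\lambda^22^{-k})$ for $|\lambda|\le1$. By Fact 1.1, $\mathbb Ee^{\lambda M_k}\le8d^{k+1}\exp(\lambda^22^{-k}D)$ for $0<\lambda\le1$. Jensen's inequality gives

$$\mathbb EM_k\le(k+3)\ell/\lambda+\lambda2^{-k}D .$$

Take $\lambda=2^{k/2}\sqrt{\ell/D}\le1$. □

**Lemma 6.** *For every integer $h\ge1$ there is a random variable $M'$ with $\mathbb EM'\le(e-1)2^{-h}D+2h\ell$ such that, for every infinite word,*

$$\sum_{i:\ k(n_i)\ge2h}|B_{i,\alpha(n_i)}|\le M'.$$

*Proof.* If $d=1$ the sum is empty, so let $d\ge2$. Consider tuples of letters $\mathbf c=(c_1,c_1',\dots,c_h,c_h')$ with $c_l\ne c_l'$ for each $l$. Let $\psi_{i,\mathbf c}$ be the average of

$$\prod_{l=1}^h\tfrac12\big|\omega_{ij_l}(c_l)\,\omega_{ij_l'}(c_l')+\omega_{ij_l}(c_l')\,\omega_{ij_l'}(c_l)\big|$$

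over distinct $j_1,j_1',\dots,j_h,j_h'\in[n_i]$, with $\psi_{i,\mathbf c}=0$ if $n_i<2h$. The $h$ factors are independent and uniform on $\{0,1\}$. Thus $0\le\psi_{i,\mathbf c}\le1$ and $\mathbb E\psi_{i,\mathbf c}\le2^{-h}$. Put $M'=\max_{\mathbf c}\sum_i\psi_{i,\mathbf c}$. Independence over $i$ gives $\mathbb Ee^{M'}\le d^{2h}\exp((e-1)2^{-h}D)$, and the bound on $\mathbb EM'$ follows.

Now fix a word whose defect first reaches $2h$ at time $n^*$. From the first $n^*$ positions, remove pairs carrying different letters for as long as possible. The remaining positions all carry one letter, so there are at most $n^*-2h$ of them. Hence at least $h$ pairs were removed. Let $\mathbf c$ list the letters of the first $h$ pairs.

For every $n_i\ge n^*$, the variable $B_{i,\alpha(n_i)}$ is the average of $\prod_j\omega_{i\pi(j)}(I_j)$ over permutations $\pi$ of $[n_i]$. Averaging first over the $2^h$ swaps within the chosen pairs gives $|B_{i,\alpha(n_i)}|\le\psi_{i,\mathbf c}$. The same $\mathbf c$ serves for all these $i$, so the sum is at most $M'$. □

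**Lemma 7.** *For all degrees $n_1,\dots,n_D$, we have $\mathbb E\sup_{\|\mathbf x\|_1\le1}|\sum_i\sigma_iF_i(\mathbf x)|\le50\sqrt{D\ell}$.*

*Proof.* The supremum is at most $D$, so we may assume $D\ge4\ell$. For $0\le r\le1$ we have $F_i(r\mathbf x)=r^{n_i}F_i(\mathbf x)$, and the weights $r^{n_i}\in[0,1]$ are non-increasing in $i$. By Abel summation it suffices to bound the partial sums $\sum_{i\le t}\sigma_iF_i(\mathbf x)$ with $\|\mathbf x\|_1=1$.

Write $x_c=s_c|x_c|$ with $s_c=\pm1$, and draw an infinite word with independent letters of law $(|x_c|)_c$, as in Maurey's empirical method. By (2),

$$F_i(\mathbf x)=\mathbb E_I\big[\mathbf s^{\alpha(n_i)}B_{i,\alpha(n_i)}\big]\quad\text{for all } i.$$

Let $h=\lfloor\frac12\log_2(D/\ell)\rfloor\ge1$. Lemmas 5 and 6 bound all the partial sums by $2\sum_{k<2h}M_k+M'$, which does not depend on $\mathbf x$. Since $\sum_{k\ge0}(k+4)2^{-k/2}<22$, the first term has expectation at most $44\sqrt{D\ell}$. Since $2^{-h}\le2\sqrt{\ell/D}$ and $h\le\sqrt{D/\ell}$, we have $\mathbb EM'\le6\sqrt{D\ell}$. □

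We can now prove our first main result.

**Theorem 8.** *Let $\mathbf Z$ be the output of Algorithm 1, with $C_q<\infty$. With probability at least $1-\delta$,*

$$\sup_{\mathbf x,\mathbf y\in\mathcal B_1(\mathbf 0,R)}\big|\langle\mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle-K(\mathbf x,\mathbf y)\big|\le C_q\,\frac{800\sqrt{\log(2d)}+\sqrt{2\log(1/\delta)}}{\sqrt D}.$$

*Hence $D=O(C_q^2\epsilon^{-2}\log(2d/\delta))$ features give error $\epsilon$. The choice $q_n=a_nR^{2n}/f(R^2)$ has $C_q=f(R^2)$. The choice $q_n=2^{-n-1}$ of Kar and Karnick has $C_q\le2f(2R^2)$.*

*Proof.* Call the supremum $\mathcal E$, and let $v_i=a_{N_i}R^{2N_i}/q_{N_i}\in[0,C_q]$. By Fact 1.2,

$$\mathbb E\mathcal E\le\frac2D\,\mathbb E\sup_{\|\mathbf x\|_1,\|\mathbf y\|_1\le1}\Big|\sum_i\sigma_iv_iF_i(\mathbf x)F_i(\mathbf y)\Big|,$$

where $F_i$ has degree $N_i$. Condition on the degrees and sort them. Write

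$$F_i(\mathbf x)F_i(\mathbf y)=\Big(\frac{F_i(\mathbf x)+F_i(\mathbf y)}2\Big)^2-\Big(\frac{F_i(\mathbf x)-F_i(\mathbf y)}2\Big)^2 .$$

The map $u\mapsto v_iu^2$ is $2C_q$-Lipschitz on $[-1,1]$. By Fact 1.3, applied given the $\boldsymbol\omega_{ij}$, and Lemma 7, each square contributes at most $200C_q\sqrt{D\ell}$ to the expected supremum. So $\mathbb E\mathcal E\le800C_q\sqrt{\ell/D}$.

Resampling one feature changes $\mathcal E$ by at most $2C_q/D$. McDiarmid's inequality gives $\mathbb P[\mathcal E>\mathbb E\mathcal E+u]\le\exp(-Du^2/(2C_q^2))$, which proves the bound. The statements about $C_q$ follow from its definition. □

With the first choice of $q$, the bound depends on the kernel only through its largest value on the domain. For $f(t)=t^n$ this saves a further factor $4^{n+1}$ over (1). It also covers kernels with $f(2R^2)=\infty$ or $f'(R^2)=\infty$, for which (1) gives nothing.

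Sampling degrees in proportion to the coefficients is not new (see Daniely et al., 2017). Kar and Karnick considered it and set it aside, in part because the degrees can be heavy tailed. The expected degree is $R^2f'(R^2)/f(R^2)$. If this is too large, one can first truncate the series, as in their Section 4.2.

### 4.2 A Nearly Matching Lower Bound

**Corollary 9.** *Let $\Delta=f(R^2)-f(0)>0$ and $\Delta/\sqrt d\le\epsilon\le\Delta/5$. For absolute constants $c,C>0$,*

$$\frac{c\,\Delta^2\log d}{\epsilon^2\log(\Delta/\epsilon)}\le D^*(\mathcal B_1(\mathbf 0,R),\epsilon)\le\frac{C\Delta^2\log d}{\epsilon^2}.$$

*Proof.* For the upper bound, apply Theorem 8 to $f-f(0)$ and append the constant feature $\sqrt{f(0)}$. For the lower bound, take the Gram matrix of $\mathbf Z(R\mathbf e_1),\dots,\mathbf Z(R\mathbf e_d)$, subtract $f(0)$ from every entry, and divide each row by its diagonal entry. The result has rank at most $D+1\le2D$. Its off-diagonal entries have absolute value at most $\epsilon/(\Delta-\epsilon)\le2\epsilon/\Delta$. Now apply Fact 2. □

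We do not close the remaining logarithmic gap. For the linear kernel it is exactly the open gap in the classical problem on nearly orthogonal vectors (Alon, 2009).

## 5 Passing to the Euclidean Ball

By rescaling $f$ we take $R=1$, and we write $\mathcal B=\mathcal B_2(\mathbf 0,1)$. The upper bound is a standard use of random projection.

**Lemma 10.** *If $f'(1)<\infty$, then $D^*(\mathcal B,\epsilon)\le C_f\,d/\epsilon^2$ for $0<\epsilon\le1$.*

*Proof.* Truncate the series with uniform error $\epsilon/2$, and let $\Phi(\mathbf x)=\bigoplus_n\sqrt{a_n}\,\mathbf x^{\otimes n}$, summed over the remaining terms. Then $\|\Phi(\mathbf x)\|^2\le f(1)$ and $\|\Phi(\mathbf x)-\Phi(\mathbf y)\|^2\le2f'(1)\|\mathbf x-\mathbf y\|$. So $\Phi(\mathcal B)$ has a $u$-net of size $(1+4f'(1)/u^2)^d$ for each $u>0$, and Dudley's entropy bound gives $\gamma(\Phi(\mathcal B))=O_f(\sqrt d)$. Apply Fact 3 to $T=\{\Phi(\mathbf x)\pm\Phi(\mathbf y)\}$. By polarization, some map $G\Phi$ with $D=O_f(d/\epsilon^2)$ preserves all inner products to within $\epsilon/2$. □

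The lower bound has three steps. We first show that an accurate feature map for a product of two linear kernels is nearly bilinear. We then test its bilinear part on correlated pairs of points. Finally we show that no bilinear map of low rank passes all the tests.

### 5.1 The Bilinear Part of a Feature Map

Let $S$ be the unit sphere of $\mathbb{R}^m$, with the uniform probability measure. For $p=(\mathbf x,\mathbf x')$ and $q=(\mathbf y,\mathbf y')$ in $S\times S$, put $\kappa(p,q)=\langle\mathbf x,\mathbf y\rangle\langle\mathbf x',\mathbf y'\rangle$. Through Lemma 16 we fix a measurable map $\Psi:S\times S\to\mathbb{R}^D$ that is odd in each argument and satisfies

$$|\langle\Psi(p),\Psi(q)\rangle-\kappa(p,q)|\le\eta\ \text{ for all }p,q,\qquad\text{where } m^{-1/2}\le\eta\le10^{-5}. \tag{3}$$

Let $\Psi_1$ be the orthogonal projection of $\Psi$, in $L^2$, onto the bilinear maps, and let $H=\Psi-\Psi_1$. Write $\Psi_1(\mathbf x,\mathbf x')=mA(\mathbf x\otimes\mathbf x')$ and $M=A^\top A$. Then $M$ is positive semidefinite of rank at most $D$, its trace is $\|\Psi_1\|_{L^2}^2$, and

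$$\langle\Psi_1(p),\Psi_1(q)\rangle=m^2\sum_{i,j,k,l}M_{ijkl}\,x_ix_j'y_ky_l'. \tag{4}$$

**Lemma 11.** *We have $\|H\|_{L^2}^2\le7\eta$ and $1-8\eta\le\operatorname{tr}M\le1+\eta$.*

*Proof.* We compute the noise stability of $\Psi$. The Poisson kernel of radius $1/2$ defines a Markov operator on $S$ that multiplies spherical harmonics of degree $j$ by $2^{-j}$. Let $p$ be uniform, and obtain $q$ by one step of this chain in each component independently. Then $\mathbb E\kappa(p,q)=1/4$. By oddness, all harmonic components of $H$ have total degree at least 4. Hence

$$\tfrac14-\eta\le\mathbb E\langle\Psi(p),\Psi(q)\rangle\le\tfrac14\|\Psi_1\|_{L^2}^2+\tfrac1{16}\|H\|_{L^2}^2=\tfrac14\|\Psi\|_{L^2}^2-\tfrac3{16}\|H\|_{L^2}^2 .$$

Both claims follow, since (3) gives $|\|\Psi\|_{L^2}^2-1|\le\eta$. □

Replacing $\Psi$ by $\Psi_1$ could still change inner products by about $\sqrt\eta$, which is too much. For the following class of random pairs, the average change is only $O(\eta)$.

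**Lemma 12.** *Let $p$ and $q$ each be uniform on $S\times S$. Suppose that one of the two components of $p$ is independent of $q$, and one of the two components of $q$ is independent of $p$. Then $|\mathbb E\langle\Psi_1(p),\Psi_1(q)\rangle|\le17\eta$.*

*Proof.* One factor of $\kappa(p,q)$ is an inner product of independent uniform vectors. So $\mathbb E|\kappa(p,q)|\le m^{-1/2}\le\eta$, and $|\mathbb E\langle\Psi(p),\Psi(q)\rangle|\le2\eta$.

Let $\tilde p$ be a conditionally independent copy of $p$ given $q$. The component of $p$ that is independent of $q$ is also independent of $\tilde p$. The same reasoning gives

$$\mathbb E\big\|\mathbb E[\Psi(p)\mid q]\big\|^2=\mathbb E\langle\Psi(p),\Psi(\tilde p)\rangle\le2\eta .$$

By Cauchy–Schwarz and Lemma 11, $|\mathbb E\langle\Psi(p),H(q)\rangle|\le\sqrt{14}\,\eta$. The same holds with $p$ and $q$ exchanged. Also $|\mathbb E\langle H(p),H(q)\rangle|\le7\eta$. Expanding $\Psi_1=\Psi-H$ gives the bound $(9+2\sqrt{14})\eta\le17\eta$. □

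### 5.2 Testing Against Tensors

For a tensor $w\in(\mathbb{R}^m)^{\otimes4}$ and a set $T\subset\{1,2,3,4\}$, let $\|w\|_{[T]}$ be the operator norm of $w$ viewed as a matrix whose rows carry the indices in positions $T$ and whose columns carry the rest. For example, $\|w\|_{[23]}$ is the norm of the matrix with entry $w_{ijkl}$ in row $(j,k)$ and column $(i,l)$. Define

$$\|w\|_{\mathrm I}=\max\{\|w\|_{[2]},\|w\|_{[4]},\|w\|_{[12]},\|w\|_{[23]}\},$$
$$\|w\|_{\mathrm{II}}=\max\{\|w\|_{[2]},\|w\|_{[3]},\|w\|_{[12]},\|w\|_{[24]}\}.$$

Exchanging positions 3 and 4 exchanges these two norms.

Up to the constant, the next lemma is the dual form of the second-order non-commutative Khintchine inequality of Haagerup and Pisier (1993). We include a proof by the truncation method of Haagerup and Musat (2007).

**Lemma 13.** *Let $\mathbf r,\mathbf s$ be independent and uniform in $\{-1,1\}^m$. If $\|w\|_{\mathrm I}\le1$, there are $m\times m$ matrices $Q(\mathbf r,\mathbf s)$ of norm at most 1 with $\mathbb E[r_is_kQ_{jl}]=w_{ijkl}/96$.*

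*Proof.* Let $\mathcal P_n$ be the space of $\mathbb{R}^m$-valued multilinear polynomials of degree at most $n$ in each of $\mathbf r$ and $\mathbf s$. For a matrix-valued function $Y$, put $\widehat Y_{ijkl}=\mathbb E[r_is_kY_{jl}]$. Consider $\mathbb E\langle\mathbf u,Y\mathbf v\rangle$ with $\mathbf u,\mathbf v$ homogeneous of bidegrees $(a,b)$ and $(1-a,1-b)$, for $a,b\in\{0,1\}$. These are the bilinear forms of the four matrices that define $\|\widehat Y\|_{\mathrm I}$. Therefore

$$\|\widehat Y\|_{\mathrm I}\le\sup\{\|Y\mathbf v\|_{L^2}:\mathbf v\in\mathcal P_1,\ \|\mathbf v\|_{L^2}\le1\}. \tag{5}$$

Let $w^{ik}$ be the matrix $(w_{ijkl})_{j,l}$, and let $W=\sum_{i,k}r_is_kw^{ik}$, so that $\widehat W=w$. Let $\partial_i$ and $\partial_k'$ be the partial derivatives in $r_i$ and $s_k$. Multiplication by $r_i$ is $\partial_i+\partial_i^*$, and $\sum_i\|\partial_i\mathbf v\|_{L^2}^2\le n\|\mathbf v\|_{L^2}^2$ on $\mathcal P_n$. The same holds for $s_k$. For $\mathbf u,\mathbf v\in\mathcal P_n$ we thus have

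$$\mathbb E\langle\mathbf u,W\mathbf v\rangle=\sum_{i,k}\mathbb E\big[\langle\mathbf u,w^{ik}\partial_i\partial_k'\mathbf v\rangle+\langle\partial_i\partial_k'\mathbf u,w^{ik}\mathbf v\rangle+\langle\partial_i\mathbf u,w^{ik}\partial_k'\mathbf v\rangle+\langle\partial_k'\mathbf u,w^{ik}\partial_i\mathbf v\rangle\big].$$

The four sums are controlled, in order, by the four norms in $\|w\|_{\mathrm I}$. Each is at most $n\|\mathbf u\|_{L^2}\|\mathbf v\|_{L^2}$ in absolute value. Using this with $n=3$ and $n=2$, we obtain for $\mathbf v\in\mathcal P_1$

$$\|W^\top W\mathbf v\|_{L^2}\le12\|W\mathbf v\|_{L^2}\le96\|\mathbf v\|_{L^2}.$$

Obtain $W_0$ from $W$ by replacing each singular value $\lambda$ with $\min\{\lambda,48\}$, and put $Y=W-W_0$. Since $(\lambda-48)_+\le\lambda^2/192$, we have $\|Y\mathbf v\|\le\|W^\top W\mathbf v\|/192$ pointwise. By (5), $\|w-\widehat W_0\|_{\mathrm I}\le1/2$. Repeating the construction on the rescaled remainder gives functions $W_t$ with $\|W_t\|\le48\cdot2^{-t}$ and $\sum_t\widehat W_t=w$. Take $Q=\frac1{96}\sum_tW_t$. □

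**Lemma 14.** *For every tensor $w$, we have $|\langle M,w\rangle|\le5000\,\eta\,\min\{\|w\|_{\mathrm I},\|w\|_{\mathrm{II}}\}$.*

*Proof.* Suppose $\|w\|_{\mathrm I}\le1$, and take $Q$ from Lemma 13. Let $\mathbf x,\mathbf y,\mathbf y'$ be independent and uniform on $S$. A matrix of norm at most 1 is a convex combination of orthogonal matrices. So, given $(\mathbf x,\mathbf y)$ and independently of $\mathbf y'$, we can draw an orthogonal matrix $U$ with mean $Q(\operatorname{sgn}\mathbf x,\operatorname{sgn}\mathbf y)$. Set $\mathbf x'=U\mathbf y'$.

Given $(\mathbf x,\mathbf y,U)$, the vector $\mathbf x'$ is uniform, so $\mathbf x,\mathbf x',\mathbf y$ are independent as well. Thus $p=(\mathbf x,\mathbf x')$ and $q=(\mathbf y,\mathbf y')$ satisfy the hypothesis of Lemma 12.

The signs of the coordinates of a uniform vector are uniform and independent of their absolute values. Therefore

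$$\mathbb E[x_ix_j'y_ky_l']=\frac1m\,\mathbb E[x_iy_kU_{jl}]=\frac{(\mathbb E|x_1|)^2}{96m}\,w_{ijkl}.$$

Hölder's inequality gives $(\mathbb E|x_1|)^2\ge(\mathbb Ex_1^2)^3/\mathbb Ex_1^4\ge1/(3m)$. By (4) and Lemma 12, $|\langle M,w\rangle|\le288\cdot17\eta\le5000\eta$.

If $\|w\|_{\mathrm{II}}\le1$, apply the same construction to $w$ with positions 3 and 4 exchanged, and use $q=(\mathbf y',\mathbf y)$. The hypothesis of Lemma 12 still holds. □

The tensor we want to test may have both $\|w\|_{[23]}$ and $\|w\|_{[24]}$ large. The key observation is that the part of $w$ that makes the first norm large is small in the second. This is a norm analogue of the weak monotonicity of quantum entropy (Lieb and Ruskai, 1973), which suggested it.

**Lemma 15.** *If $\|w\|_{[2]},\|w\|_{[3]},\|w\|_{[4]},\|w\|_{[12]}\le1$, then $w=w'+w''$ with $\|w'\|_{\mathrm I}\le2$ and $\|w''\|_{\mathrm{II}}\le1$.*

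*Proof.* Take the singular value decomposition $w_{ijkl}=\sum_t\lambda_t(E_t)_{jk}(G_t)_{il}$, where each of the families $(E_t)$ and $(G_t)$ is orthonormal in the Frobenius inner product. The first three hypotheses say that

$$\sum_t\lambda_t^2E_tE_t^\top\preceq I,\qquad\sum_t\lambda_t^2E_t^\top E_t\preceq I,\qquad\sum_t\lambda_t^2G_t^\top G_t\preceq I. \tag{6}$$

Let $w''$ consist of the terms with $\lambda_t>1$, and let $w'$ consist of the rest. Dropping terms preserves (6), so the norms $[2]$, $[3]$ and $[4]$ of both parts are at most 1. By construction $\|w'\|_{[23]}\le1$.

From now on, sums over $t$ run over the terms with $\lambda_t>1$. For these terms (6) remains true with $\lambda_t$ in place of $\lambda_t^2$. For any matrices $X,Y$,

$$\Big|\sum_{i,j,k,l} w''_{ijkl}X_{jl}Y_{ik}\Big|=\Big|\sum_t\lambda_t\langle XG_t^\top,E_tY^\top\rangle\Big|\le\Big(\sum_t\lambda_t\|XG_t^\top\|_F^2\Big)^{1/2}\Big(\sum_t\lambda_t\|E_tY^\top\|_F^2\Big)^{1/2}.$$

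By the third and second inequalities in (6), this is at most $\|X\|_F\|Y\|_F$. Hence $\|w''\|_{[24]}\le1$. Similarly, the first and third inequalities give

$$\Big|\sum_{i,j,k,l} w''_{ijkl}X_{ij}Y_{kl}\Big|=\Big|\sum_t\lambda_t\langle XE_t,G_tY^\top\rangle\Big|\le\|X\|_F\|Y\|_F .$$

So $\|w''\|_{[12]}\le1$, and $\|w'\|_{[12]}\le2$ by the triangle inequality. □

### 5.3 The Optimal Dimension

**Lemma 16.** *Under (3), we have $D\ge10^{-10}\,m/\eta^2$.*

*Proof.* Let $P$ be the orthogonal projection of $\mathbb{R}^m\otimes\mathbb{R}^m$ onto the range of $M$. Its partial traces $\operatorname{tr}_2P$ and $\operatorname{tr}_1P$, taken over the second and first factor, are positive semidefinite with trace at most $D$. Let $\pi_1$ and $\pi_2$ be their respective spectral projections for the interval $[0,8D/m]$. Each has corank at most $m/8$. Put

$$\Pi=\pi_1\otimes\pi_2,\qquad\theta=\min\big\{1,\sqrt{m/(8D)}\big\},\qquad w=\theta\,\Pi P\Pi .$$

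Clearly $\|w\|_{[12]}\le1$. Since $w^2\preceq\theta^2\,\Pi P\Pi$,

$$\|w\|_{[1]}^2=\|\operatorname{tr}_2(w^2)\|\le\theta^2\|\pi_1(\operatorname{tr}_2P)\pi_1\|\le1 .$$

In the same way $\|w\|_{[2]}\le1$. As $w$ is a symmetric matrix, its norms $[3]$ and $[4]$ equal its norms $[1]$ and $[2]$. Lemmas 14 and 15 now give

$$\langle M,w\rangle\le15000\,\eta. \tag{7}$$

For a bound in the other direction, let $V=2\pi_1-I$, an orthogonal matrix. By (3),

$$\mathbb E\|\Psi(\mathbf x,\mathbf x')-\Psi(V\mathbf x,\mathbf x')\|^2\le4\,\mathbb E\|(I-\pi_1)\mathbf x\|^2+4\eta\le\tfrac12+4\eta .$$

Projection onto the bilinear maps commutes with the substitution $\mathbf x\mapsto V\mathbf x$. So the bilinear part of this difference is $2\Psi_1((I-\pi_1)\mathbf x,\mathbf x')$, and we get $\operatorname{tr}\big(M((I-\pi_1)\otimes I)\big)\le\frac18+\eta$. The same holds in the second factor. Since $I-\Pi\preceq(I-\pi_1)\otimes I+I\otimes(I-\pi_2)$, Lemma 11 gives $\operatorname{tr}(M\Pi)\ge\frac34-10\eta$.

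Using $PM^{1/2}=M^{1/2}$ and Cauchy–Schwarz,

$$\operatorname{tr}(M\Pi)^2=\langle M^{1/2},P\Pi M^{1/2}\rangle^2\le\operatorname{tr}(M)\operatorname{tr}(M\Pi P\Pi).$$

Hence $\langle M,w\rangle\ge\theta(\frac34-10\eta)^2/(1+\eta)\ge\theta/2$. By (7), $\theta\le3\cdot10^4\eta<1$. It follows that $m/(8D)\le9\cdot10^8\eta^2$, which proves the claim. □

It remains to extract the kernel $\kappa$ from a given dot product kernel.

**Theorem 17.** *Suppose $a_n>0$ for some $n\ge2$. There are constants $c,C,\epsilon_0>0$, depending only on $f$, such that the following hold for all $d$ and all $0<\epsilon\le\epsilon_0$.*

1. *If $f$ is a polynomial, then*
$$c\min\{d/\epsilon^2,\,d^2\}\le D^*(\mathcal B,\epsilon)\le Cd/\epsilon^2 .$$
*In particular $D^*(\mathcal B,\epsilon)=\Theta(d/\epsilon^2)$ when $\epsilon\ge d^{-1/2}$. If $f$ is quadratic, then $D^*(\mathcal B,\epsilon)=\Theta(\min\{d/\epsilon^2,d^2\})$ throughout.*
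2. *In general, $D^*(\mathcal B,\epsilon)\ge c\min\{d/(\epsilon^2\log^8(1/\epsilon)),\,d^2\}$.*

*Proof.* The upper bounds follow from Lemma 10 and from the exact feature map of a quadratic kernel, which has at most $\binom{d+2}2$ coordinates.

For the lower bounds, let $\mathbf Z:\mathcal B\to\mathbb{R}^D$ have error at most $\epsilon$. The kernel is uniformly continuous. After composing $\mathbf Z$ with a measurable rounding to a fine finite net, we may therefore assume that $\mathbf Z$ is measurable and has error at most $2\epsilon$. Put $m=\lfloor(d-1)/2\rfloor$. If $m<10^{10}$, the claims follow from $D\ge1$ once $c$ is small and $\epsilon_0<f(1)$. So assume $m\ge10^{10}$.

For $p=(\mathbf x,\mathbf x')\in S\times S$ and $|t|\le1$, let $\mathbf u_t(p)=\frac12(1,t\mathbf x,t\mathbf x')\in\mathcal B$, padded with a zero if necessary. With $s=\langle\mathbf x,\mathbf y\rangle$ and $s'=\langle\mathbf x',\mathbf y'\rangle$, we have

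$$\langle\mathbf u_t(p),\mathbf u_{t'}(q)\rangle=\tfrac14+\tfrac14tt'(s+s').$$

Expand $f(\frac14+z)=\sum_nb_nz^n$. Then $b_n\ge0$, $b_2>0$ and $\sum_nb_n(3/4)^n=f(1)$. For $|z|\le1/2$, the terms with $n>N$ contribute at most $f(1)(2/3)^N$. If $f$ is a polynomial, take $N=\deg f$, so that there are no such terms. Otherwise take $N=O_f(\log(1/\epsilon))$, with $N\ge2$, so that they contribute at most $\epsilon$. In both cases

$$\Big|\langle\mathbf Z(\mathbf u_t(p)),\mathbf Z(\mathbf u_{t'}(q))\rangle-\sum_{n\le N}b_n(tt')^n\Big(\frac{s+s'}4\Big)^n\Big|\le3\epsilon. \tag{8}$$

For a polynomial $g$ of degree at most $N$, Bernstein's inequality applied twice to $g(\sin\phi)$ gives $|g''(0)|\le N^2\max_{[-1,1]}|g|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$ of total variation at most $N^2/2$ such that $\int t^2\,d\nu=1$ and $\int t^n\,d\nu=0$ for all other $n\le N$. Define

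$$\Psi(\mathbf x,\mathbf x')=\frac14\sqrt{\frac8{b_2}}\sum_{\tau,\tau'\in\{-1,1\}}\tau\tau'\int\mathbf Z\big(\mathbf u_t(\tau\mathbf x,\tau'\mathbf x')\big)\,d\nu(t).$$

This map is odd in each argument. Integration against $\nu\otimes\nu$ reduces the sum in (8) to $b_2(s+s')^2/16$. The signed averages then keep only the term $b_2ss'/8$. Hence $\langle\Psi(p),\Psi(q)\rangle$ differs from $\kappa(p,q)$ by at most

$$\eta_0=\frac8{b_2}\cdot\frac{N^4}4\cdot3\epsilon=\frac{6N^4\epsilon}{b_2}.$$

For small enough $\epsilon_0$, condition (3) holds with $\eta=\max\{\eta_0,m^{-1/2}\}$. Lemma 16 gives $D\ge10^{-10}\min\{m/\eta_0^2,m^2\}$, which proves both lower bounds. □

For polynomial kernels, the rate $d/\epsilon^2$ in (1) is thus the exact answer on the Euclidean ball when $\epsilon\ge d^{-1/2}$, while on the $\ell_1$ ball its dependence on $d$ can be improved exponentially. We leave open whether the logarithms in part 2 can be removed, and whether the bound $d/\epsilon^2$ remains necessary for a polynomial of degree $k\ge3$ until it reaches $d^k$.
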